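# A short comparison proof for stochastic linear quadratic design by semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Jiang and Zhang identify the optimal point of the dual of the discounted stochastic linear quadratic (SLQ) problem with the pair $(H^*,P^*)$ formed by the optimal Q-function matrix and the Riccati solution. Their proof solves the Karush–Kuhn–Tucker (KKT) conditions. We give a short proof based on one completed square and one linear inequality. For a stabilizable and detectable system and any discount factor in $(0,1)$, it shows that $(H^*,P^*)$ dominates every feasible point. When the initial covariance is positive definite, the equality case gives all the optimal points. They do not depend on the initial state or the noise, and each yields $P^*$ and the Riccati gain. There is always more than one, so the original statement must be read as identifying the greatest. A change of objective restores uniqueness.

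## 1. Introduction

Reinforcement learning seeks a good control policy from observed trajectories. The linear quadratic regulator (LQR) is a standard test case, because its optimal Q-function is described by a single matrix $H^*$ from which the optimal gain can be read off. Iterative methods for learning this matrix can be found in [1, 2].

Another line of work obtains $H^*$ by convex optimization. Lee and Hu [3] connected Q-learning with the Lagrange dual of LQR and wrote this dual as a semidefinite program (SDP). Li et al. [4] treated additive noise by a primal-dual method. Farjadnasab and Babazadeh [5] gave a model-free SDP design for deterministic systems. For the discounted SLQ problem, the main theorem of Guo, Jiang and Zhang [6, Theorem 2] identifies the optimal point of the dual with $(H^*,P^*)$. Its proof introduces three matrix multipliers, derives four stationarity equations, solves a Lyapunov equation and invokes the sufficiency of the KKT conditions. The sequel [7], on multiplicative noise, also proceeds through the KKT conditions.

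There is also an older principle: a solution of the Bellman inequality lies below the value function. It underlies the maximality theorems for Riccati equations of Willems [8] and of Ran and Vreugdenhil [9]. The closest formulation to the present one is due to Mehta and Meyn [10, Propositions 2.1 and 2.3], who give a convex program for the value function and the Q-function, together with an SDP for the undiscounted Riccati solution. For finite Markov decision processes, [11] proves a similar statement from the monotonicity and contractivity of the Bellman operator. One could approach the theorem of [6] by eliminating the Q-function variable and quoting a maximality theorem, but the quoted theorem would then contain the difficulty.

This paper proves the theorem directly. The nonlinear dual constraint is a family of linear inequalities indexed by the gain, and a single member of that family suffices. The comparison principle and the eigenvector test that we apply to this member are classical. Our contribution is the reduction of the theorem of [6] to these two steps, and the description of the optimal set that follows. The proof has the following features:

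- It uses no multipliers, matrix derivatives, convexity or duality theorem.
- It uses no value function, convergence theorem of dynamic programming or Riccati comparison theorem.
- It covers every discount factor in $(0,1)$ under stabilizability and detectability, whereas [6] takes the factor close to $1$.
- It finds every optimal point, whereas the KKT argument certifies one.

The last item leads to a correction. The statement in [6] refers to *the* optimal point, and this uniqueness is false for the Q-function variable. We prove all the rest of the statement and determine exactly how uniqueness fails.

Section 2 sets up the problem, and Section 3 contains the main theorem and its proof. Section 4 gives an SDP with unique solution $H^*$, written in terms of exact mean data of full rank. Section 5 works out an example, and Section 6 concludes.

*Notation.* $\mathcal S^l$ is the set of real symmetric $l\times l$ matrices, ordered by $\preceq$. We write $\rho(\cdot)$ for the spectral radius, $\oplus$ for the block-diagonal sum, $\operatorname{col}(\cdot,\cdot)$ for vertical stacking and $z^{\mathsf H}$ for the conjugate transpose. A matrix $F\in\mathcal S^{n+m}$ has blocks $F_{11}\in\mathcal S^n$, $F_{12}\in\mathbb R^{n\times m}$ and $F_{22}\in\mathcal S^m$. For $L\in\mathbb R^{m\times n}$, put $\bar L\triangleq\operatorname{col}(I_n,L)$.

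## 2. Problem formulation and preliminaries

Let $n,m\ge1$. The system is

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$

**Assumption 1.** The initial state has covariance $\Sigma_0\succ0$. The noises $w_k$ are independent and identically distributed, independent of $x_0$, with mean zero and covariance $\Sigma\succeq0$.

Fix $r\in(0,1)$ and weights $Q\succeq0$, $R\succ0$. Set

$$W\triangleq Q\oplus R,\qquad G\triangleq\sqrt r\,[A\ \ B],\qquad X\triangleq\mathbb E[x_0x_0^\top]+\frac r{1-r}\Sigma .$$

Assumption 1 enters the main theorem only through $X\succ0$.

**Problem 1 (SLQ problem).** Among the feedback laws $u_k=Lx_k$ with $\rho(A+BL)<1$, minimize $\sum_{k\ge0}r^k\,\mathbb E[x_k^\top Qx_k+u_k^\top Ru_k]$.

**Assumption 2.**

(i) $(A,B)$ is stabilizable: $\rho(A+BL)<1$ for some $L$.

(ii) $(A,\sqrt Q)$ is detectable: if $x\in\mathbb C^n$ satisfies $Qx=0$ and $Ax=\mu x$ with $|\mu|\ge1$, then $x=0$.

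Let $P^*$ be the positive semidefinite solution of the discrete-time algebraic Riccati equation (DARE)

$$P=Q+rA^\top PA-r^2A^\top PB\,(R+rB^\top PB)^{-1}B^\top PA. \tag{2}$$

Its existence and uniqueness under Assumption 2 are standard, and Remark 4 proves both for completeness. The main proof uses only that $P^*\succeq0$ and that $P^*$ satisfies (2). Define

$$H^*\triangleq W+G^\top P^*G,\qquad L^*\triangleq-(H^*_{22})^{-1}(H^*_{12})^\top. \tag{3}$$

Note that $H^*\succeq W\succeq0$ and $H^*_{22}\succeq R\succ0$. When $L^*$ is stabilizing, as it is taken to be in [6], it solves Problem 1 and $H^*$ is the matrix of the optimal Q-function [2]. This interpretation is not needed in the proofs.

For $F\in\mathcal S^{n+m}$ with $F_{22}\succ0$, write

$$\mathscr P(F)\triangleq F_{11}-F_{12}F_{22}^{-1}F_{12}^\top,\qquad L_F\triangleq-F_{22}^{-1}F_{12}^\top .$$

In this notation $L^*=L_{H^*}$, and DARE (2) reads

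$$P^*=\mathscr P(H^*). \tag{4}$$

The only tool we need is completion of the square.

**Lemma 1.** *If $F_{22}\succ0$, then*

$$F=(\mathscr P(F)\oplus0)+[-L_F\ \ I_m]^\top F_{22}\,[-L_F\ \ I_m], \tag{5}$$

*and for every $L\in\mathbb R^{m\times n}$,*

$$\mathscr P(F)\preceq\bar L^\top F\bar L,\quad\text{with equality if and only if }L=L_F. \tag{6}$$

*Proof.* Multiplying out the blocks gives (5). Hence $\bar L^\top F\bar L=\mathscr P(F)+(L-L_F)^\top F_{22}(L-L_F)$, which gives (6). ∎

## 3. Model-based design of SLQ control via SDP

Section 3.1 recalls the dual problem, and Section 3.2 solves it.

### 3.1. Problem reformulation

The following is Problem 3 of [6], in the notation above.

**Problem 2 (Dual problem).** Maximize $\operatorname{tr}(XM)$ over $F\in\mathcal S^{n+m}$ and $M\in\mathcal S^n$, subject to

$$F_{22}\succ0,\qquad F\preceq W+G^\top\mathscr P(F)\,G,\qquad M\preceq\mathscr P(F). \tag{7}$$

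By (6), the middle constraint is equivalent to the family of linear inequalities

$$F\preceq W+(\bar LG)^\top F\,(\bar LG),\qquad L\in\mathbb R^{m\times n}. \tag{8}$$

We keep only the member with $L=L^*$.

### 3.2. The optimal points of the dual problem

**Theorem 1.** *Let $r\in(0,1)$, and let Assumptions 1 and 2 hold.*

*(i) The pair $(H^*,P^*)$ is feasible for Problem 2, and every feasible pair satisfies $F\preceq H^*$ and $M\preceq P^*$. Hence $(H^*,P^*)$ is optimal, whatever the value of $X\succ0$.*

*(ii) The optimal points are exactly the pairs $(F_D,P^*)$, where*

$$F_D\triangleq(P^*\oplus0)+[-L^*\ \ I_m]^\top D\,[-L^*\ \ I_m],\qquad 0\prec D\preceq H^*_{22}. \tag{9}$$

*In particular, the optimal set does not depend on $X$, and every optimal point has $M=P^*$ and $L_F=L^*$.*

*Proof.* (i) By (3) and (4), $(H^*,P^*)$ is feasible. Let $(F,M)$ be any feasible pair. Take $L=L^*$ and put $T\triangleq\bar LG$. By (6), $\mathscr P(F)\preceq\bar L^\top F\bar L$ and $P^*=\bar L^\top H^*\bar L$. Therefore

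$$F\preceq W+T^\top FT,\qquad H^*=W+T^\top H^*T. \tag{10}$$

The equality in (10) forces $\rho(T)<1$. Indeed, suppose that $Tz=\lambda z$ with $|\lambda|\ge1$ and $z=\operatorname{col}(x,u)\in\mathbb C^{n+m}$. Then

$$x^{\mathsf H}Qx+u^{\mathsf H}Ru=(1-|\lambda|^2)\,z^{\mathsf H}H^*z\le0,$$

so $u=0$ and $Qx=0$. The first block row of $Tz=\lambda z$ becomes $Ax=(\lambda/\sqrt r)\,x$, and detectability gives $x=0$. Thus $z=0$.

Now subtract the two relations in (10) and iterate:

$$H^*-F\ \succeq\ T^\top(H^*-F)\,T\ \succeq\ \cdots\ \succeq\ (T^k)^\top(H^*-F)\,T^k\ \longrightarrow\ 0 .$$

Hence $F\preceq H^*$, and

$$M\preceq\mathscr P(F)\preceq\bar L^\top F\bar L\preceq\bar L^\top H^*\bar L=P^*. \tag{11}$$

(ii) Since $X\succ0$ and $M\preceq P^*$, a feasible pair is optimal if and only if $M=P^*$. In that case equality holds throughout (11), so $\mathscr P(F)=P^*$ and, by (6), $L_F=L^*$. Then (5) gives $F=F_D$ with $D=F_{22}$, and $D\preceq H^*_{22}$ by (i).

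Conversely, let $0\prec D\preceq H^*_{22}$. The lower right block of $F_D$ is $D$, and $\mathscr P(F_D)=P^*$. For the pair $(F_D,P^*)$, the constraints (7) therefore reduce to $F_D\preceq H^*$. This holds because $H^*=F_{H^*_{22}}$ by (5). ∎

**Remark 1.** Theorem 2 of [6] asserts that the optimal point $(F^*,M^*)$ is independent of $X$, with $F^*=H^*$ and $M^*=P^*$. The KKT argument there establishes that $(H^*,P^*)$ is *an* optimal point, which is contained in part (i). Part (ii) shows that $M^*$, the gain and the whole optimal set are indeed determined independently of $X$. It also shows that $F^*$ is never unique, since one may take $D=\tfrac12H^*_{22}$. The identity $F^*=H^*$ holds precisely for the greatest optimal point.

**Remark 2.** The limit in the proof is the usual argument for Lyapunov's inequality, and Theorem 1 contains that inequality as a special case. Take $B=0$, $Q=0$, $\rho(A)<1$ and $F=P\oplus R$. Then $P^*=0$, and part (i) says that $P\preceq rA^\top PA$ implies $P\preceq0$.

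**Remark 3.** If $Q\succ0$, as in both examples of [6], the eigenvector test and the limit can both be dropped. In this case $H^*\succeq W\succ0$, so there is a least real $t$ with $F\preceq tH^*$. By (10),

$$F\preceq W+t\,T^\top H^*T=tH^*-(t-1)W .$$

If $t>1$, this gives $F\prec tH^*$, contradicting the choice of $t$. Hence $F\preceq H^*$. This is the scaling argument familiar from the theory of monotone concave operators [12].

**Remark 4.** The existence and uniqueness of $P^*$ follow from the same inequalities. The proof of part (i) applies to any positive semidefinite solution of (2). Two such solutions therefore dominate each other and are equal.

For existence we use the usual value iteration (cf. [13]):

$$F^{(0)}=W,\qquad F^{(j+1)}=W+G^\top\mathscr P(F^{(j)})\,G .$$

By (6), $\mathscr P$ is monotone. Since $\mathscr P(W)=Q\succeq0$, induction gives $W\preceq F^{(j)}\preceq F^{(j+1)}$. Thus each $F^{(j)}$ satisfies (8). Choose $L$ with $\rho(A+BL)<1$ and put $T_L=\bar LG$. Then $\rho(T_L)=\rho(G\bar L)=\sqrt r\,\rho(A+BL)<1$, and iterating (8) bounds every $F^{(j)}$ by the convergent series $\sum_{k\ge0}(T_L^k)^\top WT_L^k$. So $F^{(j)}$ converges to some $H\succeq W$ with $H=W+G^\top\mathscr P(H)G$. The matrix $\mathscr P(H)\succeq Q$ solves (2).

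## 4. Model-free implementation with exact mean data

Uniqueness fails in Problem 2 because the objective involves only $M$. The remedy is to put weight on the Q-function itself, as is done in linear programming formulations such as [11]. We state the result in data form, using the congruence by a data matrix employed in [5, 6].

Apply integrable inputs $u_0,\dots,u_{N-1}$ to (1), and let

$$Z\triangleq\mathbb E\begin{bmatrix}x_0&\cdots&x_{N-1}\\u_0&\cdots&u_{N-1}\end{bmatrix},\qquad Y\triangleq\mathbb E\begin{bmatrix}x_1&\cdots&x_N\end{bmatrix}.$$

The noise has mean zero, so $\sqrt r\,Y=GZ$.

**Problem 3.** Maximize $\operatorname{tr}(F)$ over $F\in\mathcal S^{n+m}$, subject to

$$\begin{bmatrix}rY^\top F_{11}Y+Z^\top(W-F)Z&\sqrt r\,Y^\top F_{12}\\ \sqrt r\,F_{12}^\top Y&F_{22}\end{bmatrix}\succeq0. \tag{12}$$

**Theorem 2.** *Let $r\in(0,1)$, let Assumptions 1 and 2 hold, and suppose that $Z$ has full row rank. Then $H^*$ is the unique optimal point of Problem 3. The same is true if (12) is replaced by the model-based constraint*

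$$\begin{bmatrix}G^\top F_{11}G+W-F&G^\top F_{12}\\F_{12}^\top G&F_{22}\end{bmatrix}\succeq0. \tag{13}$$

*Proof.* The matrix in (12) is obtained from the one in (13) by multiplying on the right by $Z\oplus I_m$ and on the left by its transpose. Since $Z\oplus I_m$ is onto, the two constraints are equivalent.

For $F=H^*$, the Schur complement of $H^*_{22}\succ0$ in (13) is $G^\top P^*G+W-H^*=0$, so $H^*$ is feasible. For any feasible $F$, multiply (13) on the right by $\operatorname{col}(I_{n+m},L^*G)$ and on the left by its transpose. The result is the inequality in (10). The proof of Theorem 1 derived $F\preceq H^*$ from (10) without further use of (7). Therefore $\operatorname{tr}(F)\le\operatorname{tr}(H^*)$, with equality only for $F=H^*$. ∎

**Remark 5.** Theorem 2 concerns exact means. We make no claim about the error caused by replacing them with sample averages, or about the Monte Carlo approximation in [6, Section 4].

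## 5. Example: an unstable system

Let $n=m=1$, $A=B=r^{-1/2}$, $Q=1$ and $R=2$, with any $r\in(0,1)$. Then $G=[1\ \ 1]$, and

$$P^*=2,\qquad H^*=\begin{bmatrix}3&2\\2&4\end{bmatrix},\qquad L^*=-\frac12 .$$

Taking $D=2$ in (9) gives

$$F=\begin{bmatrix}5/2&1\\1&2\end{bmatrix},\qquad\mathscr P(F)=2,\qquad W+G^\top\mathscr P(F)G-F=\begin{bmatrix}1/2&1\\1&2\end{bmatrix}\succeq0 .$$

Thus $(F,2)$ is feasible for Problem 2 and has the same objective value as $(H^*,P^*)$. It yields the same gain $-1/2$, although $F\ne H^*$. This happens however close $r$ is to $1$.

The closed-loop coefficient is $A+BL^*=1/(2\sqrt r)$, so $L^*$ is stabilizing exactly when $r>1/4$. By contrast, $\rho(T)=1/2$ for every $r$, and this is the only stability that the proof of Theorem 1 uses.

## 6. Conclusion

For a stabilizable and detectable system, evaluating the dual constraint at the Riccati gain leaves one Lyapunov inequality for $H^*-F$. That inequality shows that $(H^*,P^*)$ is the greatest feasible point, for every discount factor in $(0,1)$. For a positive definite objective weight, its equality case shows that all optimal points share the same Riccati matrix and gain, and differ only through the block $F_{22}$. Maximizing $\operatorname{tr}(F)$ singles out $H^*$. Finite-sample errors and multiplicative noise have not been treated here.
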